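# THE BEST LP BOUNDS THAT SYMMETRY HANDLING CAN GIVE FOR BALANCED PARTITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbitopes handle the symmetry of the assignment formulation for partitioning a graph into $n$ parts of size $k$ by sorting columns lexicographically. We ask how far the LP bound of this formulation, with its strongest edgewise linearization, can be raised by *any* constraints on the assignment variables that keep a labeling of every partition. On expanders we determine the answer up to constant factors for all $n$ and $k$. The smallest possible integrality gap is constant for $k\le\ln n$, of order $\sqrt{k/\ln(en/k)}$ for $\ln n\le k\le n$, and of order $k/\sqrt n$ for $k\ge n$. A single random inequality attains it, whereas the lexicographic orbitope with all row and column constraints leaves a gap of order $k$. For large $n$ and $k\le n/\ln^2n$, the same order is the worst case over all weighted graphs. For $k=n^{o(1)}$, we determine this worst case up to a factor $1+o(1)$.

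## 1. Introduction

Symmetry harms an integer program in two ways. Branch-and-bound meets each solution in many equivalent copies, and the average of these copies is a fractional point that often makes the LP bound worthless. This paper is about the second effect, and about how much of it symmetry handling can undo.

Our model is the *balanced partitioning problem* (BPP). Let $n\ge2$, $k\ge1$, $m=kn$ and $V=[m]:=\{1,\dots,m\}$. Given edge weights $\omega_{uv}=\omega_{vu}\ge0$, we want to split $V$ into $n$ parts of size $k$ with the least total weight OPT between different parts. All partitions of $V$ below are of this form. Let $\mathcal X$ be the set of binary $m\times n$-matrices with row sums $1$ and column sums $k$. Each partition has $n!$ *labelings* in $\mathcal X$, which differ by column permutations. The LP relaxation minimizes

$$f(X):=\frac12\sum_{u<v}\omega_{uv}\sum_{j=1}^n|X_{u,j}-X_{v,j}| \tag{1}$$

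over the transportation polytope $P:=\operatorname{conv}(\mathcal X)$. Each edge contributes its weight times the convex envelope of the indicator that two unit vectors differ, so (1) is the strongest edgewise linearization. Nevertheless, $f$ vanishes at the barycenter $\bar X$ of $P$, whose entries are all $1/n$.

The usual remedy keeps only lexicographically maximal labelings. It leads to the partitioning orbitopes of Kaibel and Pfetsch [11], see also [6], and to the symretopes of [9]. Hojny, Pfetsch, and Schmitt [10] incorporated the column sums, derived an extended formulation for two columns, and measured its effect on the first LP relaxation of (BPP). They found an average gain of two to three percent over the partitioning orbitope and asked for better descriptions to exploit it.

Representatives can also be chosen by maximizing linear functions, see [7, 19], where the emphasis is on the size of the resulting systems and on the copies that survive. Particular symmetry breaking constraints are known to strengthen hierarchies for scheduling [18] and semidefinite bounds for graph partitioning [4]. We know of no earlier result that determines the best bound over all choices of representatives.

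Call $T\subseteq\mathcal X$ a *selection* if it contains at least one labeling of every partition, and put

$$\mathrm{LP}(T):=\min\{f(X):X\in\operatorname{conv}(T)\},\qquad \mathrm{LP}^*:=\max_{T\text{ selection}}\mathrm{LP}(T).$$

Linear constraints on $X$ that keep a labeling of every partition cannot give a bound above $\mathrm{LP}^*$. This holds even if they are exponentially many, use auxiliary variables, or depend on the graph. The order of $\mathrm{LP}^*$ turns out to be governed by

$$\rho:=\min\{k,g(k)\},\qquad g(s):=\begin{cases}\sqrt{s\ln(en/s)},&1\le s\le n,\\ \sqrt n,&s\ge n.\end{cases}$$

Let $\Delta$ be the maximum weighted degree. We show that lexicographically maximal labelings never give more than $\Delta(n-1)$, whatever the variable order, although optimizing over them is NP-hard for $k\ge2$ (Section 2). Every graph satisfies $\mathrm{LP}^*=O(\Delta n\rho)$, and one graph-independent inequality attains this order on all expanders (Theorem 8). For $k\ge n$, it beats the complete orbitope by a factor of order $\sqrt n$. For large $n$ and $k\le n/\ln^2n$, a graph-dependent selection recovers an $\Omega(\rho/k)$ fraction of OPT on every weighted graph. For $k=n^{o(1)}$, we find the best such fraction asymptotically (Theorem 12).

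The tools come from discrepancy theory. Our general upper bound applies the recursion of Doerr and Srivastav [5] to Spencer's theorem [17]. For the lower bounds we borrow random set systems [2], repeated elements [14], and complementary pairs of functions [15] from work on multicolor discrepancy. That work needs one large deviation in every partition. We need linearly many, in distinct parts and distinct columns. The asymptotically exact result follows the pattern of random coding in rate distortion theory [3].

## 2. Balanced Orbitopes

For $S\subseteq V$ and $w\in\mathbb R^V$, let $w(S):=\sum_{v\in S}w(v)$, and let $\operatorname{cut}(S)$ be the weight of the edges leaving $S$. The *edge expansion* is

$$\eta:=\min\{\operatorname{cut}(S)/|S|:1\le|S|\le m/2\}.$$

We speak of *expanders* if $\eta\ge\alpha\Delta>0$ for a fixed $\alpha$, on which implied constants may then depend. Since $\eta m/2\le\mathrm{OPT}\le\Delta m/2$, expanders have $\mathrm{OPT}=\Theta(\Delta m)$. On these graphs, $f$ essentially measures the distance

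$$d(X):=\tfrac12\sum_{v,j}|X_{v,j}-1/n|$$

from the barycenter.

**Lemma 1.** *Every $X\in P$ satisfies $\frac\eta2\,d(X)\le f(X)\le\Delta\,d(X)$.*

*Proof.* The upper bound is the triangle inequality. Let $x$ be a column of $X$ with median $\mu$. Integrating over level sets gives $\sum_{u<v}\omega_{uv}|x_u-x_v|\ge\eta\sum_v|x_v-\mu|$. Because $x$ has mean $1/n$, we have $\sum_v|x_v-1/n|\le2\sum_v|x_v-\mu|$. Now sum over the columns. □

Define the *balanced orbitope* $B_{n,k}$ as the convex hull of the matrices in $\mathcal X$ with lexicographically non-increasing columns. These are the lexicographically maximal labelings for the row-wise variable order. The polytope $B_{n,k}$ satisfies the constraints of the partitioning orbitope and of all the column constrained formulations for (BPP) in [10].

**Lemma 2.** *Let $T$ consist of the lexicographically maximal labelings for any order of the $mn$ variables. Then $\operatorname{conv}(T)$ contains a point $X$ with $d(X)=n-1$. Hence $\mathrm{LP}(T)\le\Delta(n-1)$.*

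*Proof.* Scan the variables in order, and pick a position whenever neither its row nor its column has been picked before. This gives positions $(v_1,j_1),\dots,(v_n,j_n)$.

Suppose that $X\in\mathcal X$ has 1-entries at all of them, and let $X'$ be another labeling of the same partition. Take the least $i$ such that $X$ and $X'$ differ in column $j_i$. Then $X'_{v_i,j_i}=0$. Every earlier variable lies in a row $v_{i'}$ or column $j_{i'}$ with $i'<i$, where the two matrices agree. Thus $X\in T$.

The average of all such $X$ has $n$ rows that are unit vectors, and its other entries equal $1/n$. Its distance is $n-1$. □

On the other hand, the fixings $X_{v,j}=0$ for $j>v$, which are valid for $B_{n,k}$, already force $d(X)\ge(n-1)/2$. On expanders, the balanced orbitope therefore has integrality gap $\Theta(k)$, and it improves on these fixings by at most a constant factor. Obtaining even this factor exactly means working with an intractable polytope.

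**Proposition 3.** *For every fixed $k\ge2$, linear optimization over $B_{n,k}$ is NP-hard, and $B_{n,k}$ has extension complexity $2^{\Omega(n/\log n)}$ for infinitely many $n$.*

*Proof.* Let $F$ be a graph with $r$ edges and no isolated nodes, and let $n=4r$. We construct a face of $B_{n,k}$ that projects onto the stable set polytope of $F$.

Fix row $i$ to column $i$ for $i\le2r$. For each edge $\{u,v\}$ in turn, take the next four rows $a_1,\dots,a_4$ and the next two columns $j,j+1$. The incidence of $u$ with this edge owns column $j$, which may use the *on-row* $a_3$ or the *off-row* $a_1$. The incidence of $v$ owns column $j+1$, with on-row $a_2$ and off-row $a_4$. Fix the last $m-6r$ rows so that every column needs exactly one of the $4r$ middle rows.

For each node of $F$, with incidences $I_1,\dots,I_s$, reserve $s$ of the first $2r$ columns. The $i$-th of them may use the on-row of $I_i$ or the off-row of $I_{i+1}$, with indices modulo $s$. Fix all other entries of the middle rows to zero.

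The free entries belonging to a node form one even cycle. Hence the columns of its incidences either all take on-rows or all take off-rows. The matrix is sorted if and only if the first 1-entries of the columns appear in increasing rows, that is, if and only if no edge has both ends on. So the vertices of the face correspond to the stable sets of $F$.

This proves NP-hardness. By [8], there are bounded-degree graphs with $N$ nodes whose stable set polytopes have extension complexity $2^{\Omega(N/\log N)}$, which gives the second claim. □

## 3. The Best Possible LP Bound

We begin with the obstruction that every selection faces. The function $g$ is non-decreasing and satisfies $g(qk)\le\sqrt q\,g(k)$ for $q\ge1$. By Spencer's theorem [17] and the rounding theorem of Lovász, Spencer, and Vesztergombi [13], there is an absolute constant $C_1$ with the following property. For all $A\in[-1,1]^{(n+1)\times s}$ and $p\in[0,1]$, some $x\in\{0,1\}^s$ satisfies

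$$\|A(x-p\mathbb 1)\|_\infty\le C_1g(s). \tag{2}$$

**Lemma 4.** *For all $w_1,\dots,w_n\in[-1,1]^V$, there is a partition such that $|w_j(S)-w_j(V)/n|=O(g(k))$ for every part $S$ and every $j\in[n]$.*

*Proof.* We split $V$ recursively. Let $U$ have $qk$ elements with $q\ge2$, and put $q'=\lfloor q/2\rfloor$. Apply (2) with $p=q'/q$ to the restrictions of $w_1,\dots,w_n,\mathbb 1$ to $U$. After adding or removing at most $C_1g(qk)$ elements, we obtain $U'\subset U$ with exactly $q'k$ elements and

$$\Big|\frac{w_j(U')}{q'}-\frac{w_j(U)}q\Big|\le\frac{2C_1g(qk)}{q'}\le\frac{6C_1g(k)}{\sqrt q},\qquad j\in[n].$$

The same final bound holds for $U\setminus U'$ and $q-q'$. Each split reduces $q$ to at most $2q/3$. The errors on the way from $V$ to a part are therefore dominated by a geometric series with sum $O(g(k))$. □

For the converse we need matrices $W$ such that every partition has a labeling with large value $\langle W,X\rangle$. Let $h:=\lfloor n/2\rfloor$. Given $w_1,\dots,w_h\in\mathbb R^V$, the *paired matrix* $W$ has columns $w_1,-w_1,\dots,w_h,-w_h$, and one zero column if $n$ is odd. It satisfies $\langle W,\bar X\rangle=0$. If disjoint pairs $(S_i,S_i')$ of parts are assigned to distinct indices $j_i\in[h]$, then some labeling satisfies

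$$\langle W,X\rangle\ge\sum_i|w_{j_i}(S_i)-w_{j_i}(S_i')|. \tag{3}$$

Indeed, pair the remaining parts arbitrarily and put each pair into its two columns in the better order.

Our first two constructions use disjoint subsets of $V$, called *types*, and a sign matrix $H$ with one column per type. We put $w_j(v):=H_{j,a}$ if $v$ has type $a$ and $H$ has a row $j$, and $w_j(v):=0$ otherwise. Let $N_S$ be the vector that counts the nodes of each type in $S$.

**Lemma 5.** *Let $H\in\{\pm1\}^{h'\times\tau}$ with $h'\le h$ and $\tau\le2k$ satisfy $\|Hz\|_1\ge\kappa h'\|z\|_2$ for all $z\in\mathbb R^\tau$. Use $\tau$ types of $h$ nodes each. Then every partition has a labeling with $\langle W,X\rangle\ge\kappa h'\sqrt\tau/3$.*

*Proof.* The types fit into $V$ because $\tau h\le m$. Assign the parts to the columns uniformly at random, and then put each pair into the better order. If $(S,S')$ is a uniformly random pair of distinct parts, the expected value is

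$$\mathbb E\|H(N_S-N_{S'})\|_1\ge\frac{\kappa h'}{\sqrt\tau}\,\mathbb E\|N_S-N_{S'}\|_1 .$$

Each type $a$ is missed by at least $n-h\ge n/2$ parts. Hence

$$\mathbb E|N_S(a)-N_{S'}(a)|\ge2\,\mathbb E\big[N_S(a)\,\mathbb 1\{N_{S'}(a)=0\}\big]\ge\frac hn\ge\frac13 .$$

Summing over the $\tau$ types proves the claim. □

For a uniformly random sign vector $\sigma$ and any real vector $a$, the Paley–Zygmund inequality and symmetry give

$$\Pr\big[\langle a,\sigma\rangle\ge\tfrac12\|a\|_2\big]\ge\tfrac3{32}. \tag{4}$$

This yields the matrices needed in Lemma 5, as in Kashin's theorem [12]. Let $H$ be a random $h\times\tau$ sign matrix with $\tau\le h$. For a fixed unit vector $z$, inequality (4) and Chernoff's bound give $\|Hz\|_1\ge3h/64$, except with probability $e^{-3h/128}$. Moreover, $H$ has spectral norm at most $C_2\sqrt h$, except with probability $2e^{-h}$ [20, Theorem 4.4.5]. A $3/(128C_2)$-net of the unit sphere has $e^{O(\tau)}$ points. Hence there is an absolute $c_1>0$ such that, for $\tau\le c_1h$, the hypothesis holds with $\kappa=3/128$ and probability $1-e^{-\Omega(h)}$. For bounded $h$, we take $\tau=1$ instead. With $\tau$ as large as allowed, Lemma 5 gives the right-hand side

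$$\Omega\big(n\sqrt{\min\{k,n\}}\big). \tag{5}$$

When $n$ is much larger than $k$, rare deviations give a further gain. For $n/k\ge e^{10}$, put

$$t:=\min\{k,\lfloor\tfrac1{10}\ln(n/k)\rfloor\},\qquad L:=11^t .$$

Then $t\ge1$, $L\le(n/k)^{1/4}$ and $\sqrt{kt}\ge\rho/5$. The following grouping argument is due to Montgomery-Smith [16].

**Lemma 6.** *If $a$ has at most $k$ nonzero entries, then $\Pr\big[\langle a,\sigma\rangle\ge\frac13\sqrt{t/k}\,\|a\|_1\big]\ge1/L$.*

*Proof.* Split the support into $t$ groups of size at most $2k/t$. By (4) and Cauchy–Schwarz, each group independently contributes at least $\frac13\sqrt{t/k}$ times its $\ell_1$-norm with probability at least $1/11$. □

**Lemma 7.** *There is an absolute constant $C_0$ such that, for $n/k\ge C_0$, some paired matrix $W\in\{0,\pm1\}^{m\times n}$ gives every partition a labeling with $\langle W,X\rangle\ge h\sqrt{kt}/24$.*

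*Proof.* Let $b:=\lfloor n/(32L)\rfloor$, which is at least $n/(64L)$ for large $C_0$. Split $V$ into $\tau\le64kL$ types of at most $b$ nodes each. Let $H$ be a random $h\times\tau$ sign matrix with rows $H_j$.

Consider sequences $N_1,\dots,N_L,N_1',\dots,N_L'$ of vectors in $\mathbb Z^\tau_{\ge0}$, each with sum $k$. A type is *private to $i$* if $N_i$ is the only one of these $2L$ vectors that is nonzero there. The sequence is *separated* if every $N_i$ has mass at least $k/2$ on its private types. Call $j\in[h]$ *good for $i$* if

$$|\langle H_j,N_i-N_i'\rangle|\ge\sqrt{kt}/6 .$$

Fix a separated sequence and an index $j$, and condition on the entries of $H_j$ at the types that are private to no $i$. The $L$ events that $j$ is good for $i$ are then independent. By Lemma 6 and symmetry, each has probability at least $1/L$. So $j$ is good for some $i$ with probability at least $1/2$. By Chernoff's bound, at least $h/4$ indices are good for some $i$, except with probability $e^{-h/16}$.

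The number of sequences is at most

$$\binom{\tau+k-1}k^{2L}\le(180L)^{2kL}\le e^{h/32},$$

where the last step uses $L\le(n/k)^{1/4}$ and a large $C_0$. With probability at least $1-e^{-h/32}$, every separated sequence thus has at least $h/4$ good indices. Fix such an $H$.

Given a partition, we assign pairs of parts to indices greedily. While fewer than $h/4$ indices are used, more than $3n/4$ parts are free. Choose $2L$ free parts uniformly at random. For a node of a chosen part, the probability that its type occurs in another chosen part is at most $b\cdot4L/n\le1/8$. By Markov's inequality, a chosen part has more than $k/2$ such nodes with probability at most $1/4$.

For some choice, therefore, at least $L$ parts have at most $k/2$ such nodes. Listing $L$ of these first, we obtain a separated sequence of count vectors. One of its good indices is still unused, and we assign the corresponding pair to it. The process assigns at least $h/4$ pairs, and (3) gives the claim. □

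We can now determine how far any selection can stay from the barycenter.

**Theorem 8.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $k\ge1$.*

*(a) For every selection $T$, some $X\in\operatorname{conv}(T)$ has $d(X)\le Cn\rho$.*

*(b) There is $W\in\{0,\pm1\}^{m\times n}$ with $\langle W,\bar X\rangle=0$ such that every partition has a labeling satisfying*

$$\langle W,X\rangle\ge cn\rho. \tag{6}$$

*Consequently, every weighted graph satisfies*

$$\tfrac c4\,\eta\,n\rho\le\mathrm{LP}^*\le C\,\Delta\,n\rho,$$

*and adding only (6) to $P$ already gives an LP bound of at least $\frac c4\eta n\rho$.*

*Proof.* By the minimax theorem,

$$\min_{X\in\operatorname{conv}(T)}d(X)=\max_{W\in[-\frac12,\frac12]^{m\times n}}\ \min_{X\in T}\ \langle W,X-\bar X\rangle .$$

Apply Lemma 4 to the columns of a maximizing $W$. Every labeling $X$ of the resulting partition has $\langle W,X-\bar X\rangle=O(ng(k))$, and $T$ contains one of these labelings. Together with the trivial bound $d(X)\le nk$, this proves (a).

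For $n/k\ge C_0$, part (b) follows from Lemma 7. Otherwise $\rho=O(\sqrt{\min\{k,n\}})$, and (5) applies.

Finally, (6) implies $d(X)\ge cn\rho/2$, so Lemma 1 gives the LP bounds. □

Table 1 lists the resulting gaps. Part (a) concerns only the polytope $\operatorname{conv}(T)$, so it also limits the gain for any other objective that is Lipschitz in the $\ell_1$-norm.

**Table 1.** Order of the integrality gap on expanders.

| part size | balanced orbitope | best symmetry handling |
|---|---|---|
| $k\le\ln n$ | $k$ | $1$ |
| $\ln n\le k\le n$ | $k$ | $\sqrt{k/\ln(en/k)}$ |
| $k\ge n$ | $k$ | $k/\sqrt n$ |

A randomly drawn inequality (6) is valid with probability $1-e^{-\Omega(n)}$, but we do not know how to verify this efficiently. A weaker inequality is completely explicit. For $n\ge8$, let $r$ be maximal with $4^r\le h$, and let $\tau=\min\{2k,2^r-1\}$. Take the matrix with entries $(-1)^{\operatorname{Tr}(ax+bx^3)}$, whose rows are indexed by $(a,b)\in\mathbb F_{2^r}^2$ and whose columns are indexed by $\tau$ nonzero elements $x\in\mathbb F_{2^r}$. The entries of a random row are uniform and four-wise independent [1], so Hölder's inequality gives $\kappa=1/\sqrt3$. By Lemma 5, every partition has a labeling with

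$$\langle W,X\rangle\ge4^r\sqrt{\tau/27}.$$

On expanders, this one inequality beats every lexicographic selection by a factor $\Omega(\min\{\sqrt k,n^{1/4}\})$.

## 4. Arbitrary Edge Weights

Without expansion, being far from the barycenter is not enough, and we let $W$ depend on the graph. Call $w\in\mathbb R^V$ a *flow vector* if $w(u)=\sum_{v\ne u}\omega_{uv}\Phi_{uv}$ for some $\Phi_{uv}=-\Phi_{vu}\in[-1,1]$. Then

$$w(S)=\sum_{u\in S,\,v\notin S}\omega_{uv}\Phi_{uv},\qquad |w(S)|\le\operatorname{cut}(S).$$

If all columns of $W$ are flow vectors, then $\langle W,X\rangle\le2f(X)$ for every $X$.

We say that such a $W$ has *quality* $\vartheta\ge0$ if every partition $S_1,\dots,S_n$ has a labeling with

$$\langle W,X\rangle\ge\vartheta\sum_i\operatorname{cut}(S_i).$$

In this case the labelings that maximize $\langle W,X\rangle$ form a selection $T_W$. It satisfies $\langle W,X\rangle\ge2\vartheta\,\mathrm{OPT}$, and hence $\mathrm{LP}(T_W)\ge\vartheta\,\mathrm{OPT}$.

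**Lemma 9.** *For all sufficiently large $n$, all $k\le n/\ln^2n$ and all weights, there is a matrix of quality $\rho/(3000k)$.*

*Proof.* Draw $w_1,\dots,w_h$ independently, each from a random sign vector $\sigma\in\{\pm1\}^V$ via $\Phi_{uv}=(\sigma_u-\sigma_v)/2$. Let $W$ be the paired matrix. For disjoint $k$-sets $S,S'$ and $z=\mathbb 1_S-\mathbb 1_{S'}$, we have

$$w(S)-w(S')=\sum_ua_u\sigma_u,\qquad a_u:=\tfrac12\sum_{v\ne u}\omega_{uv}(z_u-z_v).$$

For $u\in S$ the coefficients are nonnegative, and they sum to at least $\operatorname{cut}(S)/2$.

Let $A$ be the event that the terms with $u\in S$ sum to at least $\frac16\sqrt{t/k}\operatorname{cut}(S)$. Let $B$ be the event that the other terms have a nonnegative sum. These events are independent, $\Pr[A]\ge1/L$ by Lemma 6, and $\Pr[B]\ge1/2$. Call $j$ *good* for $(S,S')$ if both occur for $w_j$.

Consider $s\le L/2$ pairs formed from $2s$ disjoint $k$-sets. Their events $A$ are independent. Using independent coins, shrink each of them to probability exactly $1/L$. Bonferroni's inequality then shows that $j$ is good for some pair with probability at least

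$$\frac s{2L}-\frac{s^2}{2L^2}\ge\frac s{4L}.$$

So at least $hs/(8L)$ indices are good for some pair, except with probability $e^{-hs/(32L)}$. There are at most $m^{2ks}\le n^{4ks}$ such families, and

$$h/L\ge\tfrac k3(n/k)^{3/4}\ge\tfrac k3(\ln n)^{3/2}.$$

With probability $1-o(1)$, the bound therefore holds for all $s\le L/2$ and all families.

Now any $s\le L/2$ disjoint pairs have at least $s$ good indices, and any larger family has at least $h/24$. By Hall's theorem, every family of at most $h/24$ disjoint pairs can be assigned to distinct good indices.

Given a partition, take the $\lfloor h/24\rfloor\ge n/100$ parts with the largest cuts, and pair each with its own further part. By (3), $W$ has quality $\frac1{600}\sqrt{t/k}\ge\rho/(3000k)$. □

For smaller parts we can identify the constant. Define

$$\Lambda(\lambda):=\ln\frac{\sinh\lambda}\lambda,\qquad \varphi(r):=\inf_{\lambda>0}\frac{r+\Lambda(\lambda)}\lambda\quad(r\ge0).$$

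Here $\Lambda$ is the cumulant generating function of the uniform distribution on $[-1,1]$. The function $\varphi$ is concave and increasing, with $\varphi(0)=0$ and $\varphi<1$. It satisfies $\varphi(r)\sim\sqrt{2r/3}$ as $r\to0$, and $\varphi(r)\to1$ as $r\to\infty$.

The function $I(\mu):=\mu\Lambda'(\mu)-\Lambda(\mu)$ increases from $0$ to $\infty$, and convexity of $\Lambda$ gives $\varphi(I(\mu))=\Lambda'(\mu)$. Finally, $\Lambda'(\lambda)/\lambda=\sum_{i\ge1}2/(\lambda^2+\pi^2i^2)$ is decreasing.

**Lemma 10.** *For the complete graph with unit weights and all $n\ge2$, $k\ge1$,*

$$\frac{\mathrm{LP}^*}{\mathrm{OPT}}\le\frac n{n-1}\,\varphi\Big(\frac{\ln(en\sqrt k)}k\Big).$$

*Proof.* Shrinking a selection does not lower its bound, so let $T$ contain exactly one labeling of each partition. Then $|T|=m!/(n!\,k!^n)$. Let $X$ be the average of $T$, and put $\xi:=nX$.

Row $v$ of $X$ is the distribution of the label of $v$ in a random element of $T$. By subadditivity of entropy, $\ln|T|$ is at most the sum of the entropies of the rows. Using $k!\le e\sqrt k(k/e)^k$, $m!\ge(m/e)^m$ and $n!\le n^n$, we obtain

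$$\frac1{mn}\sum_{v,j}\xi_{v,j}\ln\xi_{v,j}\le\frac1m\ln\frac{n^m}{|T|}\le\frac{\ln(en\sqrt k)}k=:r .$$

Let $x_1\le\dots\le x_m$ be the entries of one column of $\xi$. Their mean is $1$. With $y_v:=(2v-m-1)/m$, we have $\sum_{u<v}|x_u-x_v|=m\sum_vy_vx_v$. For $\lambda>0$, Gibbs' inequality gives

$$\frac\lambda m\sum_vy_vx_v\le\frac1m\sum_vx_v\ln x_v+\ln\Big(\frac1m\sum_ve^{\lambda y_v}\Big).$$

The last term is at most $\Lambda(\lambda)$ by convexity, since the $y_v$ are the midpoints of $m$ equal subintervals of $[-1,1]$. Summing over the columns and optimizing $\lambda$ yields $f(X)\le\frac{m^2}2\varphi(r)$. It remains to note that $\mathrm{OPT}=\frac{m^2}2(1-\frac1n)$. □

A matching construction gives each column its own random acyclic orientation. For $j\in[n]$, draw $U^j$ uniformly from $[-1,1]^V$, independently of the others. Let column $w_j$ of $W$ be the flow vector with $\Phi_{uv}=\operatorname{sign}(U^j_u-U^j_v)$.

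**Lemma 11.** *Fix $0<\varepsilon\le1/8$, and let $k\le n^{\varepsilon^2}$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and the weights, this matrix has quality $(1-4\varepsilon)\,\varphi(\ln n/k)$.*

*Proof.* We assign parts fractionally to the columns that favor them, and then repair the overloaded columns. Put

$$\zeta:=n^{-\varepsilon^2},\qquad M:=n^{1-\varepsilon},\qquad R:=n^\varepsilon .$$

Then $R\zeta^2\ge n^{3\varepsilon/4}$, whereas $k\ln m\le2n^{\varepsilon/8}\ln n$.

Choose $\mu$ with $I(\mu)=(1-2\varepsilon)\ln n/k$, and let $\lambda:=\mu/(1+\varepsilon)$ and $\gamma:=\Lambda'(\lambda)$. The properties listed above give

$$\gamma\ge\frac{\varphi(I(\mu))}{1+\varepsilon}\ge(1-3\varepsilon)\,\varphi(\ln n/k). \tag{7}$$

*Row estimates.* For a $k$-set $S$ and one random vector $U$ with flow vector $w$, let

$$\ell_S:=\prod_{u\in S}e^{\lambda U_u-\Lambda(\lambda)},\qquad p_S:=\ell_S\,\mathbb 1\{\ell_S\le M\}.$$

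Then $\mathbb E\ell_S=1$. For $u\in S$ and $v\notin S$, averaging over $U_v$ shows that $\mathbb E[\ell_S\Phi_{uv}]=\mathbb E[\ell_SU_u]=\gamma$. Thus $\mathbb E[\ell_Sw(S)]=\gamma\operatorname{cut}(S)$.

Convexity gives $\Lambda(\mu)-(1+\varepsilon)\Lambda(\lambda)\le\varepsilon I(\mu)$, and therefore

$$\mathbb E[\ell_S-p_S]\le M^{-\varepsilon}\,\mathbb E\ell_S^{1+\varepsilon}\le M^{-\varepsilon}e^{\varepsilon kI(\mu)}=\zeta .$$

The variables $p_S$ and, if $\operatorname{cut}(S)>0$, $p_Sw(S)/\operatorname{cut}(S)$ have absolute value and second moment at most $M$. By Bernstein's inequality, the average of $n$ independent copies of either one deviates from its mean by more than $\zeta$ with probability at most $2e^{-R\zeta^2/4}$. There are at most $m^k$ sets $S$. So with probability $1-o(1)$, all of them satisfy

$$1-2\zeta\le\frac1n\sum_jp_S(U^j)\le1+\zeta,\qquad \frac1n\sum_jp_S(U^j)\,w_j(S)\ge(\gamma-2\zeta)\operatorname{cut}(S). \tag{8}$$

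*Column estimates.* Fix disjoint $k$-sets $S_1,\dots,S_s$, and let

$$Z_j:=\frac1M\sum_{i\le s}p_{S_i}(U^j),\qquad E_j:=\max\{0,Z_j-(1+\zeta)R\}.$$

Each $Z_j$ is a sum of independent variables in $[0,1]$ and has mean at most $R$. For large $n$, it follows that

$$\mathbb Ee^{\zeta E_j}\le1+e^{R(e^\zeta-1-\zeta-\zeta^2)}\le1+e^{-R\zeta^2/4}\le1+\frac1{2n}.$$

The $E_j$ are independent, so $\Pr[\sum_jE_j\ge\zeta sR]\le2e^{-\zeta^2sR}$. There are at most $m^{ks}$ families for each $s$. With probability $1-o(1)$, every family of every size therefore satisfies

$$\sum_jE_j\le\zeta sR. \tag{9}$$

*The labeling.* Assume (8) and (9). Take any partition, ordered so that $b_i:=\operatorname{cut}(S_i)$ is non-increasing, and put

$$Y_{i,j}:=\frac{p_{S_i}(U^j)}{(1+\zeta)n}.$$

By (8), the row sums of $Y$ lie in $[1-3\zeta,1]$, and $\sum_jY_{i,j}w_j(S_i)\ge(\gamma-3\zeta)b_i$.

Go down each column of $Y$ and delete all mass beyond the first unit. If row $i$ loses mass $l_i$, then (9) gives $\sum_{i\le s}l_i\le\zeta s$ for every $s$. Since the $b_i$ are non-increasing, summation by parts yields $\sum_ib_il_i\le\zeta\sum_ib_i$.

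The remaining matrix is doubly substochastic. Increase its entries to obtain a doubly stochastic matrix $Q$. Then $\sum_j|Q_{i,j}-Y_{i,j}|\le3\zeta+2l_i$. Using $|w_j(S_i)|\le b_i$, we get

$$\sum_{i,j}Q_{i,j}\,w_j(S_i)\ge(\gamma-8\zeta)\sum_ib_i .$$

By Birkhoff's theorem, some labeling attains at least this value. Concavity gives $\varphi(\ln n/k)\ge\varphi(1)\min\{1,\zeta\ln n\}$, so $\zeta=o(\varphi(\ln n/k))$. Together with (7), this proves the lemma. □

Let $\theta(n,k)$ be the infimum of $\mathrm{LP}^*/\mathrm{OPT}$ over all nonnegative weights with $\mathrm{OPT}>0$. Its reciprocal is the worst-case integrality gap under optimal symmetry handling.

**Theorem 12.** *(a) For all sufficiently large $n$ and all $k\le n/\ln^2n$, we have $\theta(n,k)=\Theta(\rho/k)$, with absolute constants.*

*(b) If $n\to\infty$ and $k=n^{o(1)}$, then*

$$\theta(n,k)=(1+o(1))\,\varphi\Big(\frac{\ln n}k\Big).$$

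*In both cases, the lower bound is attained on every weighted graph by a single inequality, and the upper bound holds for the complete graph.*

*Proof.* The lower bounds are Lemmas 9 and 11, the latter with $\varepsilon$ arbitrarily small. The complete graph has $\Delta<m$ and $\mathrm{OPT}\ge m^2/4$, so Theorem 8 gives the upper bound in (a). In (b), we have $\ln(en\sqrt k)=(1+o(1))\ln n$, and Lemma 10 and the concavity of $\varphi$ give the upper bound. □

Combining Theorem 12 with Lemma 10 yields two thresholds as $n\to\infty$. Optimal symmetry handling has a bounded worst-case gap exactly when $k=O(\log n)$, and this gap tends to $1$ exactly when $k=o(\log n)$. In contrast, Lemma 2 shows that every lexicographic selection has gap at least $k/2$ on the complete graph.

The matrices $W$ above can be sampled in polynomial time, and the representative of a partition in $T_W$ is found by solving an assignment problem. The right-hand side $2\vartheta\,\mathrm{OPT}$ depends on the optimum, however. Theorem 12 thus describes the strength of formulations and is not an approximation algorithm.

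## 5. Conclusions

For the relaxation (1) of (BPP), we determined the order of the best bound that symmetry handling in the assignment variables can give. The result covers expanders for all $n$ and $k$, and the worst case over weighted graphs for large $n$ and $k\le n/\ln^2n$. On expanders, even a complete description of the balanced orbitope would gain only a constant factor over fixing the upper triangle to zero, which is in line with the small gains observed in [10]. A different choice of representatives gains a factor of order $\rho$ with one inequality, and no choice gains more.

These results concern the root bound only. They say nothing about the size of branch-and-bound trees, and we have not tested the inequalities computationally. It remains open to construct (6) deterministically and to determine $\theta(n,k)$ for $k>n/\ln^2n$. We have also not addressed the linear description of the two-column orbitope asked for in [10].

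## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

[2] I. Caragiannis, K. G. Larsen, and S. Shyam. A new lower bound for multi-color discrepancy with applications to fair division. arXiv:2502.10516, 2025.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[4] E. R. van Dam and R. Sotirov. Semidefinite programming and eigenvalue bounds for the graph partition problem. *Mathematical Programming*, 151:379–404, 2015.

[5] B. Doerr and A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing*, 12(4):365–399, 2003.

[6] Y. Faenza and V. Kaibel. Extended formulations for packing and partitioning orbitopes. *Mathematics of Operations Research*, 34(3):686–697, 2009.

[7] E. J. Friedman. Fundamental domains for integer programs with symmetries. In *Combinatorial Optimization and Applications*, LNCS 4616, pages 146–153. Springer, 2007.

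[8] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018.

[9] C. Hojny and M. E. Pfetsch. Polytopes associated with symmetry handling. *Mathematical Programming*, 175:197–240, 2019.

[10] C. Hojny, M. E. Pfetsch, and A. Schmitt. Extended formulations for column constrained orbitopes. Preprint, TU Darmstadt, June 2017.

[11] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114(1):1–36, 2008.

[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41:334–351, 1977.

[13] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160, 1986.

[14] P. Manurangsi and R. Meka. Tight lower bound for multicolor discrepancy. *TheoretiCS*, 2026. arXiv:2504.18489.

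[15] P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. *Theoretical Computer Science*, 930:179–195, 2022.

[16] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109(2):517–522, 1990.

[17] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2):679–706, 1985.

[18] V. Verdugo, J. Verschae, and A. Wiese. Breaking symmetries to rescue sum of squares in the case of makespan scheduling. *Mathematical Programming*, 183:583–618, 2020.

[19] J. Verschae, M. Villagra, and L. von Niederhäusern. On the geometry of symmetry breaking inequalities. *Mathematical Programming*, 197:693–719, 2023.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
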